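\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Unif}{\operatorname{Unif}}
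\newcommand{\SC}{\operatorname{SC}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\irr}{\operatorname{irr}}

\title{Distribution-Free Sample Complexity of Multicalibration:\\
From Two Levels to the Whole Outcome Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicalibration requires predictions to be unbiased given their own value, within every group of a given family. For a property with $k$ levels, the sample complexity is known to be $\widetilde\Theta(\eps^{-(k+2)})$ under regularity conditions such as bounded densities. We determine the sample complexity when there is no such regularity and no limit on the number of levels. For real outcomes with an arbitrary distribution, $\exp(O(\eps^{-2}))$ samples suffice to multicalibrate a forecast of the whole outcome law in Kolmogorov distance. One such forecaster multicalibrates every multilevel property whose residuals have bounded variation. Conversely, two levels already need $\exp(\Omega(\eps^{-2}))$ samples, for example two quantiles, or the median and the median absolute deviation.

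These bounds are part of a classification that covers every countable family of events whose probabilities are forecast. The sample complexity is polynomial if the family is finite. If the family is infinite but has finite Littlestone dimension, the logarithm of the sample complexity grows in $1/\eps$ with exponent exactly $1/(1-\beta)\in[1,2)$, where $\beta$ is the exponent of its combinatorial discrepancy. Every other family of finite VC dimension has sample complexity $\exp(\Theta(\eps^{-2}))$. If the VC dimension is infinite, no sample size suffices.
\end{abstract}

\tableofcontents

\section{Introduction}

A forecast is calibrated if it can be taken at face value: among the cases that receive it, the outcomes behave as it says they should~\cite{dawid}. Multicalibration demands the same inside each member of a family $\cG$ of groups~\cite{hkrr}. For means, reaching expected calibration error $\eps$ on polynomially many groups takes $\widetilde\Theta(\eps^{-3})$ samples~\cite{clnr}. Lu, Balasubramanian, Podkopaev, and Kasiviswanathan~\cite{lbpk} extended this to $k$-level properties, in which each coordinate is identified by a residual once the earlier coordinates are fixed. Their rate is $\widetilde\Theta(\eps^{-(k+2)})$, so each level costs a factor of $1/\eps$.

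That theory fixes the number of levels in advance. It also assumes regularity, which for quantiles means bounds on every conditional density. Both restrictions matter in use. Consider a carrier that forecasts delivery times. Customers want a window between two quantiles, dispatchers want a median and a spread around it, and insurers want a measure of tail risk. The natural way to serve all of them is to forecast the whole law of the outcome. Moreover, some routes are almost deterministic, and no bound on their densities can be verified from data. Conformal prediction is valued because it needs no such assumption, and one would like multicalibration on the same terms.

It is not clear that this is possible. Suppose there are $Q$ contexts, and the outcome at context $i$ lies in a tiny unknown interval inside $[(i-1)/Q,i/Q)$. No finite grid contains an approximate median for all such laws, and a learner with far fewer than $Q$ samples cannot locate most of the intervals. It must pool contexts and predict the median of the pool. But then almost every context in the pool lies entirely on one side of the prediction, and any group that can tell the two sides apart sees a large bias. Splitting the pool only recreates the problem at a smaller scale.

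To treat all levels at once, fix a family $\cA$ of events in the outcome space. A forecaster outputs a probability law. We ask that, given the forecast and a group, the forecast probabilities of all events in $\cA$ be close to their true probabilities. When $\cA$ consists of half-lines, this is multicalibration of distribution functions in Kolmogorov distance. Without groups, $O(\eps^{-2})$ samples suffice for any family of finite VC dimension, because the empirical law is an approximately calibrated constant forecast. We ask how many samples are needed with groups, when nothing is assumed about the distribution.

\subsection{Main Results}

We answer this question for every countable family $\cA$. Write $\SC^{(\kappa)}_{\cA}(\eps)$ for the minimax sample complexity with $\lceil\eps^{-\kappa}\rceil$ groups. Let $\disc(n)$ be the largest two-color discrepancy of $\cA$ on $n$ points, and let
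\[
\beta:=\limsup_{n\to\infty}\frac{\log\disc(n)}{\log n}.
\]
Section~\ref{sec:setup} gives the formal definitions.

\begin{theorem}[Classification of Event Families]\label{thm:main}
Let $\cA$ be a countable family of events, and fix $\kappa>4$. The following hold as $\eps\to0$.
\begin{enumerate}[label=(\roman*)]
\item If $\cA$ is finite, then $\SC^{(\kappa)}_{\cA}(\eps)\le\eps^{-O(1)}$.
\item If $\cA$ is infinite and has finite Littlestone dimension, then
\[
\limsup_{\eps\to0}\frac{\log\log\SC^{(\kappa)}_{\cA}(\eps)}{\log(1/\eps)}=\frac1{1-\beta}\in[1,2).
\]
This upper limit is a limit whenever the one defining $\beta$ is.
\item If $\cA$ has infinite Littlestone dimension and finite VC dimension, then
\[
\SC^{(\kappa)}_{\cA}(\eps)=\exp\bigl(\Theta(\eps^{-2})\bigr).
\]
\item If $\cA$ has infinite VC dimension, then $\SC^{(\kappa)}_{\cA}(\eps)=\infty$.
\end{enumerate}
\end{theorem}

Cases (i) and (iv) follow from known results, and the content is in (ii) and (iii). They show that Littlestone dimension, the parameter of online learning, governs a problem with i.i.d.\ data. Half-lines illustrate the difference between the two cases. Their discrepancy is $1$, so the formula in (ii) would give exponent $1$. Their true exponent is $2$, the same as for halfspaces in any fixed dimension.

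\paragraph{Lower Bound for Two Levels.}
The full cost in (iii) appears already at $k=2$. Without a density bound, multicalibrating two quantiles requires $\exp(\Omega(\eps^{-2}))$ samples, even with $O(\eps^{-4})$ binary groups. The same holds for the median together with the median absolute deviation. If densities are at most $H$, the bound is $\Omega(\min\{H,e^{c/\eps^2}\})$ (Theorem~\ref{thm:two}). Regularity is therefore essential to the polynomial rates of~\cite{lbpk}.

\paragraph{Upper Bound for All Levels.}
For real outcomes and any finite group family,
\[
n=\exp\bigl(O(\eps^{-2})\bigr)+O\bigl(\eps^{-10}\log|\cG|\bigr)
\]
samples yield one forecaster that serves all multilevel properties. If the residuals of a property have total variation at most $V$ in the outcome, then post-processing the forecast gives error at most $3V\eps$ at each level, however many levels there are (Proposition~\ref{prop:plugin}). Up to the constant in the exponent, two levels are thus as hard as the whole law.

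All lower bounds allow randomized predictors. Our learners also output randomized predictors, and we make no claim about their running time.

\subsection{Proof Overview}

\paragraph{Lower Bound.}
Place the contexts at the leaves of a binary tree with $L$ levels, and give each node a random sign. The majority of the signs above a leaf defines a group. This group has correlation of order $L^{-1/2}$ with every node. As a result, $O(L^2)$ such groups control the residual on any dyadic interval of contexts, even one chosen as a function of the prediction, at the price of a factor $\sqrt L$.

Two predicted quantiles define an interval that should contain the outcome with constant probability. The contexts lying wholly inside it are covered by two dyadic intervals, and on each of these one residual has a fixed sign. If $\eps\sqrt L$ is small, those contexts therefore carry little mass. The predicted endpoints must instead land inside the tiny hidden interval of the current context. This requires having seen a constant fraction of the $2^{L-1}$ contexts.

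For case (ii), large discrepancy gives an $r\times r$ incidence matrix with large determinant. A volume argument then produces $2^r$ well-separated outcome laws. The same groups force the forecast to distinguish them.

\paragraph{Upper Bound.}
We first remove the statistics from the problem. Suppose the distribution is known. We seek a randomized summary of the context, with few values, given which no group has large covariance with any event. Two nested boosting loops show that the sample complexity is at most polynomial in the number of values and in $1/\eps$.

For a VC family, we build the summary in stages. Each stage draws a fresh outcome from the conditional law at the context and reveals $O(1)$ bits about it on average. These bits give an unbiased estimate, of bounded variance, of the probability of every event. A group can then have large covariance with an event only if the next stage reveals much about that group. The conditional means of a group form a bounded martingale, so this is rare among $O(\eps^{-2})$ stages.

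Finite Littlestone dimension allows a shorter summary. We assign each outcome a proxy law, and we replace the proxy whenever a chosen event exposes it as inaccurate. Each outcome needs only a bounded number of replacements. The average proxy at a context therefore moves a bounded total amount of mass, and low-discrepancy colorings compress this movement.

\subsection{Related Work}

\paragraph{Multicalibration and Sample Complexity.}
The closest papers are those of Lu et al.~\cite{lbpk} and of Collina, Lu, Noarov, and Roth~\cite{clnr}. We use their error metric for properties and their minimax formulation. Case (i) of Theorem~\ref{thm:main} is multicalibration of a vector mean, for which their results give the exact exponent. The plan of approximating prediction-dependent tests by a small fixed family of groups comes from~\cite{clnr-online,clnr}. Our proof of Theorem~\ref{thm:det} also follows~\cite{clnr,lbpk} in separating near from far predictions. Noarov and Roth~\cite{nr-det} attain the optimal rate for means with deterministic predictors.

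\paragraph{Calibration of Distributional Properties.}
Earlier algorithms treat moments~\cite{moment}, prediction intervals and quantiles~\cite{gjnpr,mvp,batchmvp}, and elicitable properties and Bayes pairs~\cite{nr-scope}. Their guarantees for quantiles and intervals assume smooth conditional laws. The online methods of~\cite{gjnpr,mvp} condition on buckets of fixed width, where smoothness can be enforced cheaply by adding a little noise. Our lower bound concerns conditioning on the prediction itself, as in~\cite{batchmvp,nr-scope,clnr,lbpk}. Calibration given a whole predictive law is known in statistics as auto-calibration~\cite{gneiting}. We know of no earlier distribution-free rate for its multigroup version.

\paragraph{High-Dimensional Prediction.}
Averaging over the levels of a tree underlies recent algorithms for swap regret~\cite{ddfg,pr} and online calibration~\cite{peng,fgms}, and Proposition~\ref{prop:vc} uses a similar average. Fishelson and Mohri~\cite{fm} calibrate $d$ events online in $d^{O(1/\eps)}$ rounds. These calibration results have no groups, and their bounds for forecasting events grow with the number of events or classes.

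\paragraph{Regularity, Stability, and Discrepancy.}
Our summaries resemble weak regularity partitions~\cite{fk}. Revealing a random number of samples is the idea behind correlation rounding~\cite{montanari,rt}. Partitions generated by nets of a VC family appear in~\cite{ls}, and the randomized telescoping estimator is of the kind studied in~\cite{rg}. Lemma~\ref{lem:proxy} adapts arguments from stable regularity~\cite{ms} and from proper learning of Littlestone classes~\cite{hlm,ggkm}. The compression step is the merge-and-reduce method for streams~\cite{bceg}. A majority over scales is used in~\cite{sy} to study the discrepancy of greater-than. Finally, differential privacy offers two precedents: learnability there is governed by Littlestone dimension~\cite{almm,blm}, and volume arguments give lower bounds~\cite{ht}.

\paragraph{Organization.}
Section~\ref{sec:setup} collects definitions and cited facts. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} proves the upper bounds and completes Theorem~\ref{thm:main}. Section~\ref{sec:examples} applies the results to multilevel properties and to specific event families.

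\section{Basic Setup}\label{sec:setup}

\subsection{Event Families}

Let $\cY$ be a standard Borel space, and let $\cA$ be a nonempty countable family of Borel subsets of $\cY$. Countability serves only to ensure measurability. For a finite signed measure $\nu$, put $\|\nu\|_{\cA}:=\sup_{A\in\cA}|\nu(A)|$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they may depend on $\cA$.

A \emph{chain} of length $K$ consists of points $y_1,\ldots,y_K$ and events $A_1,\ldots,A_K\in\cA$ such that $y_i\in A_j$ exactly when $i\le j$. We call $\cA$ \emph{stable} if its chains have bounded length. The \emph{rank} of a finite set $S\subseteq\cY$ is its Littlestone dimension when points are viewed as functions on $\cA$. Explicitly, $\rk(\varnothing)=-1$, every nonempty set has rank at least $0$, and $\rk(S)\ge r+1\ge1$ exactly when some $A\in\cA$ has $\rk(S\cap A)\ge r$ and $\rk(S\setminus A)\ge r$. The \emph{discrepancy} is
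\[
\disc(n):=\max_{m\le n}\ \max_{y_1,\ldots,y_m\in\cY}\ \min_{\chi\in\{\pm1\}^m}\ \sup_{A\in\cA}\Bigl|\sum_{i=1}^m\chi_i\1_A(y_i)\Bigr|.
\]
Coloring blocks of points separately gives $\disc(an)\le a\disc(n)$ for integers $a\ge1$.

We use the following published results.

\begin{fact}[VC Theory; see~\cite{dl,assouad}]\label{fact:vc}
Let $\cA$ have VC dimension at most $v<\infty$. The empirical law $\widehat\mu$ of $n$ draws from any law $\mu$ satisfies $\E\|\widehat\mu-\mu\|_{\cA}\le C\sqrt{v/n}$ for a universal $C$. The family $\cA$ has at most $(n+1)^v$ traces on $n$ points. Adding complements, taking pairwise symmetric differences, or passing to the dual family gives a VC dimension bounded in terms of $v$. In particular, any $s$ events of $\cA$ generate at most $(s+1)^{C(v)}$ atoms.
\end{fact}

A subfamily $\cA_0\subseteq\cA$ is a \emph{$\delta$-net} for $\mu$ if every $A\in\cA$ has some $A'\in\cA_0$ with $\mu(A\triangle A')\le\delta$. For $\delta\le1/2$, draw $\lceil C\delta^{-2}\rceil$ points from $\mu$ and keep one event for each trace. By Fact~\ref{fact:vc}, the result has size at most $\delta^{-C}$, and it is a $\delta$-net with probability at least $8/9$.

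\begin{fact}[Shelah and Hodges; see~\cite{almm}]\label{fact:stable}
The following are equivalent: $\cA$ is stable; $\cA$ has finite Littlestone dimension; the ranks of finite subsets of $\cY$ are bounded. Stable families have finite VC dimension.
\end{fact}

An \emph{incidence matrix} of $\cA$ is a matrix $(\1_{A_i}(y_j))_{i,j}$ with $A_i\in\cA$ and $y_j\in\cY$.

\begin{fact}[Discrepancy Bounds]\label{fact:disc}
Let $\cA$ be infinite with VC dimension at most $v$, where $2\le v<\infty$.
\begin{enumerate}[label=(\roman*)]
\item We have $\disc(n)=O(n^{1/2-1/(2v)})$~\cite{mat95}. Hence $0\le\beta<1/2$.
\item For each $n\ge2$, there are $r\le n$ and an $r\times r$ incidence matrix $\Phi$ such that $\disc(n)\le C|\det\Phi|^{1/r}\log^{3/2}n$~\cite{mat13}.
\item Every $r\times r$ incidence matrix satisfies $|\det\Phi|^{1/r}\le2\disc(r)$~\cite{lsv}.
\end{enumerate}
\end{fact}

The bound in~\cite{mat13} has the factor $O(\log(mn)\sqrt{\log n})$ for $m$ sets on $n$ points. Part (ii) substitutes $m\le(n+1)^v$.

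\subsection{Multicalibration Error}

Let $\mathsf D$ be a law on $\cX\times\cY$, with $\cX$ standard Borel, and write $\mu_x$ for the law of $Y$ given $X=x$. A group is a measurable map $g:\cX\to[0,1]$. A predictor $\Pi$ is a Markov kernel from $\cX$ to a prediction space. Its prediction $P\sim\Pi_X$ is independent of $Y$ given $X$. We use two kinds of predictors, each with its own \emph{tests} $t(p,y)$.

A \emph{forecaster} predicts a probability law $p$ on $\cY$. Its tests are
\[
t(p,y)=s(p)\bigl(p(A_p)-\1_{A_p}(y)\bigr),
\]
where $s(p)\in[-1,1]$ and $A_p\in\cA$ depend measurably on $p$.

A \emph{$k$-level property} is a map $\Gamma:\cM\to\mathcal P\subseteq\R^k$ on a class $\cM$ of outcome laws. It comes with a measurable residual $R(p,y)\in\R^k$, whose $j$th coordinate involves only $p_1,\ldots,p_j$ and identifies level $j$ given the earlier levels~\cite{lbpk}. Writing $R(p,\mu):=\E_{Y\sim\mu}R(p,Y)$, we need only that $R(\Gamma(\mu),\mu)=0$ for $\mu\in\cM$. The tests for a predictor of $\Gamma$ are $t(p,y)=\langle s(p),R(p,y)\rangle$ with measurable $s(p)\in[-1,1]^k$.

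In both cases, the error on a group is
\[
\Err_{\mathsf D}(\Pi;g):=\sup_t\E\bigl[g(X)\,t(P,Y)\bigr],
\]
and the multicalibration error is the maximum over $g\in\cG$. For properties, this is the $\Gamma$-ECE of~\cite{lbpk}. For a forecaster with finitely many values, it equals
\[
\sum_p\ \sup_{A\in\cA}\Bigl|\E\bigl[g(X)\1\{P=p\}\bigl(p(A)-\1_A(Y)\bigr)\bigr]\Bigr|.
\]
Merging two cells that carry the same prediction cannot increase either error.

\subsection{Minimax Sample Complexity}

A learner receives $\cG$ and $n$ i.i.d.\ draws from $\mathsf D$, may randomize, and returns a predictor. It \emph{succeeds} on $\mathsf D$ if the multicalibration error is at most $\eps$ with probability at least $2/3$. Let $\SC_{\cA}(\eps;B)$ be the least $n$ for which some learner of forecasters succeeds for all $\cX$, all $\mathsf D$, and all $\cG$ with $|\cG|\le B$. Define $\SC_{\Gamma,\cM}(\eps;B)$ in the same way for predictors of $\Gamma$, over the distributions with $\mu_X\in\cM$ almost surely. The superscript $(\kappa)$ means that $B=\lceil\eps^{-\kappa}\rceil$.

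\section{The Lower Bound}\label{sec:lower}

We prove two lower bounds with one construction of groups. In both, each context hides an independent random choice, and a multicalibrated predictor must know this choice at a constant fraction of the contexts.

\subsection{Main Results}

Take $\cY=[0,1]$ and $\mathcal P=[0,1]^2$. The \emph{quantile pair} at levels $0<\tau_1<\tau_2<1$ has residuals
\[
R_j(p,y)=\1\{y\le p_j\}-\tau_j,\qquad j=1,2.
\]
The \emph{median and median absolute deviation} have residuals
\[
R_1(p,y)=\1\{y\le p_1\}-\tfrac12,\qquad R_2(p,y)=\1\{|y-p_1|\le p_2\}-\tfrac12.
\]

\begin{theorem}[Lower Bound for Two Levels]\label{thm:two}
Let $\Gamma$ be either of these properties. There are $c,C>0$, depending only on $\Gamma$, such that the following holds for all small $\eps$ and all $H\in[C,\infty]$. There exist a finite context space, at most $C\eps^{-4}$ binary groups, and finitely many distributions with conditional densities between $c$ and $H$, such that any learner succeeding on all of them uses
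\[
n\ge c\min\{H,e^{c/\eps^2}\}.
\]
\end{theorem}

\begin{corollary}[Lower Bound for Unstable Families]\label{cor:unstable}
If $\cA$ is not stable, then $\SC_{\cA}(\eps;\lceil C\eps^{-4}\rceil)\ge e^{c/\eps^2}$ for all small $\eps$, with universal constants.
\end{corollary}

\begin{theorem}[Lower Bound from Determinants]\label{thm:det}
There are universal $c,C>0$ with the following property. Let $\Phi$ be a nonsingular $r\times r$ incidence matrix of $\cA$ with $r\ge7$, and put $\lambda:=|\det\Phi|^{1/r}$. If $\eps\le c\lambda/(r\log^{3/2}r)$, then
\[
\SC_{\cA}(\eps;\lceil C\eps^{-4}\rceil)\ge2^{r-2}.
\]
\end{theorem}

\subsection{The Group Family}

Let $L$ be odd and $Q=2^{L-1}$. The dyadic intervals of $[Q]$ are obtained by repeated bisection. There are fewer than $2Q$ of them, and each $i\in[Q]$ lies in exactly $L$.

\begin{lemma}[Majority Groups Control Dyadic Intervals]\label{lem:groups}
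Let $\iota:\cX\to[Q]$ be measurable and let $\delta\in(0,1)$. There is a family of at most $2\lceil6L^2/\delta^2\rceil$ binary groups with the following property. Suppose a predictor has error at most $\eps$ on these groups under some $\mathsf D$. Then, for every test $t$ with $|t|\le1$ and every measurable choice of a dyadic or empty interval $I(p)$,
\[
\bigl|\E\bigl[\1\{\iota(X)\in I(P)\}\,t(P,Y)\bigr]\bigr|\le3\eps\sqrt L+\delta.
\]
\end{lemma}

\begin{proof}
Give each dyadic interval $I$ an independent uniform sign $\xi_I$, and let $h(i):=\sgn\sum_{I\ni i}\xi_I$. If $i\notin I$, then $\xi_I$ and $h(i)$ are independent. If $i\in I$, the $L$ signs in the sum are exchangeable. Hence
\[
\E[\xi_Ih(i)]=b\,\1\{i\in I\},\qquad b:=\frac1L\E\Bigl|\sum_{I\ni i}\xi_I\Bigr|\ge\frac1{\sqrt{2L}},
\]
where the last step is Khintchine's inequality.

Take $m=\lceil6L^2/\delta^2\rceil$ independent copies $(\xi^a,h^a)$. By Hoeffding's inequality, the bound
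\begin{equation}\label{eq:approx}
\Bigl|\frac1{bm}\sum_{a=1}^m\xi^a_Ih^a(i)-\1\{i\in I\}\Bigr|\le\delta
\end{equation}
fails for some pair $(I,i)$ with probability at most $4Q^2e^{-m\delta^2b^2/2}\le4^Le^{-3L/2}<1$. Fix copies for which it holds at all pairs, and set $\xi^a_\varnothing=0$. The groups are $(1\pm h^a\circ\iota)/2$.

The function $\xi^a_{I(p)}t(p,y)$ is a test, and $h^a\circ\iota$ is a difference of two groups. Thus $|\E[\xi^a_{I(P)}h^a(\iota(X))t(P,Y)]|\le2\eps$ for every $a$. Averaging over $a$ and applying \eqref{eq:approx} gives the bound $2\eps/b+\delta\le3\eps\sqrt L+\delta$.
\end{proof}

\subsection{The Candidate Distributions for Two Levels}

For the quantile pair, put
\[
E(p):=(p_1,p_2],\qquad\gamma:=\tau_2-\tau_1,\qquad a:=\tfrac12\min\{\tau_1,1-\tau_2\}.
\]
For the median and median absolute deviation, put $E(p):=[p_1-p_2,p_1+p_2]$, $\gamma:=1/2$, and $a:=1/4$. In the first case $\1\{y\in E(p)\}\ge R_2-R_1+\gamma$, and in the second $\1\{y\in E(p)\}=R_2+\gamma$. So error at most $\eps$ on the constant group $g\equiv1$ implies
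\begin{equation}\label{eq:coverage}
\Prob[Y\in E(P)]\ge\gamma-\eps.
\end{equation}

Set $\delta:=a\gamma/22$ and $W:=\lceil24/\gamma\rceil$. Let $L$ be the largest odd integer with $3\eps\sqrt L\le\delta$ and $2^{L-1}W\le H$, and put $Q:=2^{L-1}$. Then $Q\ge c\min\{H,e^{c/\eps^2}\}$.

The context is uniform on $[Q]$. Divide the slot $[(i-1)/Q,i/Q)$ into $W$ equal subintervals. For $\theta\in[W]^Q$, let $S_i$ be subinterval number $\theta_i$ of slot $i$, and define $\mathsf D_\theta$ by
\[
\mu_i:=(1-\delta)\Unif(S_i)+\delta\Unif[0,1].
\]
These densities lie between $\delta$ and $QW\le H$. The groups are $g\equiv1$ and those of Lemma~\ref{lem:groups} with $\iota$ the identity. There are $O(\eps^{-4})$ of them, and they do not depend on $\theta$.

\subsection{From Multicalibration to Locating the Outcome}

Let $J(p):=\{i:S_i\subseteq E(p)\}$. Call a dyadic interval $I$ \emph{biased} for $p$ if there are a level $j$ and a sign $s$ such that $sR_j(p,\mu_i)\ge a$ for every $i\in I$. The next lemma is the step that needs two levels.

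\begin{lemma}[Covering by Biased Intervals]\label{lem:cover}
For every $\theta$ and $p$, the set $J(p)$ is covered by at most five dyadic intervals that are biased for $p$.
\end{lemma}

\begin{proof}
Both values of $R_j(p,\cdot)$ have magnitude at least $2a$, and they differ by $1$. Since $\delta\le a$, an interval $I$ is biased whenever some $R_j(p,\cdot)$ is constant on $\bigcup_{i\in I}S_i$. In particular, every singleton in $J(p)$ is biased.

Consider the quantile pair, and suppose $|J(p)|\ge2$. Take the smallest dyadic interval containing $J(p)$. Both of its halves meet $J(p)$. If $i$ is in the left half, then $i$ precedes a member of $J(p)$, so $S_i$ lies to the left of $p_2$. Thus $R_2$ is constant on the sets $S_i$ of the left half. In the same way, the sets $S_i$ of the right half lie to the right of $p_1$, and $R_1$ is constant on them.

Now consider the median and median absolute deviation. If $p_2<1/Q$, then $|J(p)|\le3$ and singletons suffice. Otherwise, choose a dyadic length $w\in(p_2/2,p_2]$. At most five dyadic blocks of slots of total length $w$ meet $E(p)$. A block whose closure contains $p_1$ lies inside $E(p)$, so $R_2$ is constant on it. Any other block lies on one side of $p_1$, so $R_1$ is constant on it.
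\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Suppose a predictor has error at most $\eps$ under $\mathsf D_\theta$. List the intervals of Lemma~\ref{lem:cover} as $I_1(p),\ldots,I_5(p)$, padding with empty intervals. Apply Lemma~\ref{lem:groups} to $I_u(p)$, using as the test the signed residual that witnesses its bias. This gives $a\Prob[X\in I_u(P)]\le2\delta$ for each $u$. Hence $\Prob[X\in J(P)]\le10\delta/a$.

Call it a \emph{hit} if an endpoint of $E(P)$ lies in the closure of $S_X$. If $Y\in E(P)\cap S_X$ and there is no hit, then $X\in J(P)$. Since $\eps+\delta\le\delta/a$, inequality~\eqref{eq:coverage} yields
\[
\Prob[\text{hit}]\ge\gamma-\eps-\delta-\frac{10\delta}a\ge\frac\gamma2.
\]

Now draw $\theta$ uniformly and run a learner that succeeds on every $\mathsf D_\theta$. The overall probability of a hit is at least $\gamma/3$. The test context appears in the sample with probability at most $n/Q$. If it does not appear, then $\theta_X$ is uniform and independent of the prediction. Two endpoints touch at most four subintervals, so a hit then has probability at most $4/W\le\gamma/6$. Therefore $n\ge\gamma Q/6$.
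\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unstable}]
Use the instances above for $(\tau_1,\tau_2)=(1/3,2/3)$, accuracy $4\eps$, and $H=\infty$. Take a chain of length $K=QW$. Replace $Y$ by $y_U$, where $U\in[K]$ is the index of the subinterval containing $Y$, and run a learner for $\cA$ on these data.

Given a forecast $p$, let $F_p$ be the piecewise linear function with $F_p(0)=0$, $F_p(1)=1$, and $F_p(u/K)=p(A_u)$ for $0<u<K$. For $j=1,2$, predict the least $q_j$ with $F_p(q_j)=\tau_j$. Conditional on $(X,U,P)$, the outcome $Y$ is uniform on its subinterval. So the conditional mean of $\1\{Y\le q_j\}-\tau_j$ is a convex combination of $\1\{U\le u\}-F_P(u/K)$ at two adjacent values of $u$, with the values and weights determined by $P$. Each weighted term is a test for the forecaster or is zero. Forecasting error $\eps$ therefore gives error at most $4\eps$ for the quantile pair, and Theorem~\ref{thm:two} applies.
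\end{proof}

\subsection{Proof of the Determinant Bound}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Write $\Phi=(\1_{A_i}(y_j))$. Integrality and Hadamard's inequality give $1\le\lambda\le\sqrt r$. Put $\Delta:=\lambda/(16r)$ and $\eta:=\Delta/10$.

\paragraph{The Candidate Distributions.}
Choose a maximal collection of probability vectors $z_1,\ldots,z_K$ on $\{y_1,\ldots,y_r\}$ whose images $u_x:=\Phi z_x$ are pairwise at $\ell_1$-distance at least $r\Delta$. The image of the solid simplex $\{z\ge0:\sum_jz_j\le1\}$ has volume $\lambda^r/r!$. By maximality and $\|u_x\|_1\le r$, it is covered by the $\ell_1$-balls of radius $2r\Delta$ around the points $j\Delta u_x$, for integers $0\le j\le1/\Delta$. Each ball has volume $(\lambda/4)^r/r!$. Hence
\[
K\ge\frac{4^r}{16r+1}\ge2^r.
\]

Some row of $\Phi$ is nonconstant. After relabeling, two of the points, $y_+$ and $y_-$, satisfy $y_+\in A_1$ and $y_-\notin A_1$. Let $X$ be uniform on $[K]$. For $\theta\in\{+,-\}^K$, let $\mu_x$ be $(1-\eta)z_x$ plus mass $\eta$ at $y_{\theta_x}$. Then $|\mu_x(A_i)-u_{x,i}|\le\eta$ for all $i$, and the two possible values of $\mu_x(A_1)$ differ by $\eta$.

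Let $L=O(\log r)$ be the least odd integer with $2^{L-1}\ge1+1/\eta$, and put $\delta:=\eta/(4000L)$. For small $c$, the hypothesis gives $3\eps\sqrt L\le\delta$. Use $g\equiv1$ and, for each $i\in[r]$, the groups of Lemma~\ref{lem:groups} for $\iota_i(x):=1+\lfloor u_{x,i}/\eta\rfloor$. They do not depend on $\theta$. Since $r\le\eta^{-2}$, their number is $O(rL^4\eta^{-2})=O(\eps^{-4})$.

\paragraph{Far Predictions.}
Suppose a forecaster has error at most $\eps$, and write $D_i:=P(A_i)-\mu_X(A_i)$. Call coordinate $i$ \emph{far} if $1+\lfloor P(A_i)/\eta\rfloor-\iota_i(X)$ has absolute value at least $2$. In that case $D_i$ has the sign of this difference. Otherwise $|D_i|\le3\eta$.

For a fixed forecast, the far values of $\iota_i$ form an initial and a final segment of $[2^{L-1}]$. Each is a disjoint union of at most $L$ dyadic intervals. Applying Lemma~\ref{lem:groups} to each interval, with the test $p(A_i)-\1_{A_i}(y)$, gives
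\begin{equation}\label{eq:far}
\E\bigl[|D_i|\1\{i\text{ is far}\}\bigr]\le4L\delta=\frac\eta{1000}=:e.
\end{equation}

\paragraph{Recovering the Hidden Signs.}
Let $\widehat x(p)$ index the vector $u_x$ nearest to $(p(A_i))_i$ in $\ell_1$. If $\widehat x(P)\ne X$, then $\frac1r\sum_i|D_i|\ge\Delta/2-\eta=4\eta$, and the far coordinates contribute at least $\eta$ to this average. By \eqref{eq:far},
\[
\Prob[\widehat x(P)\ne X]\le\frac e\eta,
\qquad
\E\bigl[|D_1|\1\{\widehat x(P)\ne X\}\bigr]\le3\eta\cdot\frac e\eta+e=4e.
\]
Test the constant group with the event $A_1$ and the sign $\sgn(p(A_1)-\mu_{\widehat x(p)}(A_1))$. This gives $\E[|D_1|\1\{\widehat x(P)=X\}]\le\eps+4e$. Altogether, $\E|D_1|\le\eps+8e\le\eta/100$. Guess $\theta_X$ by choosing the candidate value of $\mu_X(A_1)$ nearer to $P(A_1)$. By Markov's inequality, the guess is wrong with probability at most $1/50$.

For uniform $\theta$, a successful learner thus guesses wrongly with probability at most $1/3+1/50$. At a context absent from the sample, it guesses wrongly with probability $1/2$. Hence $(1-n/K)/2\le1/3+1/50$, which implies $n\ge K/4$.
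\end{proof}

\section{The Upper Bound}\label{sec:upper}

Throughout this section, $\cA$ has finite VC dimension and $0<\eps\le1/2$. We reduce learning to a question about known, finitely supported distributions. We then answer that question for VC families and for stable families.

\subsection{Regular Summaries}

\begin{definition}[Regularity Number]
A \emph{summary} of the context is a random variable $Z$ with finitely many values that is independent of $Y$ given $X$. Its irregularity is
\[
\irr(Z):=\sup_{g:\cX\to[0,1]}\ \E\sup_{A\in\cA}\bigl|\Cov\bigl(g(X),\1_A(Y)\mid Z\bigr)\bigr|.
\]
Let $N(\eps)$ be the least $N$ such that every finitely supported $\mathsf D$ has a summary with at most $N$ values and irregularity at most $\eps$.
\end{definition}

Forecasting the law of $Y$ given $Z$ has error at most $\irr(Z)$ on every group. The event may depend on the value of $Z$, but the group may not.

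\subsection{From Summaries to Sample Complexity}

A summary may use the conditional laws $\mu_x$, which a learner cannot estimate. We replace them by simulated laws, and we correct the simulation whenever it leads to a miscalibrated forecast. The tool is the standard boosting argument behind~\cite{ttv,hkrr}.

\begin{lemma}[Boosting a Kernel]\label{lem:boost}
Fix a finitely supported law of $X$, a finite set $\mathcal W$, and a kernel $\pi^*$ from $\cX$ to $\mathcal W$. For $f:\cX\times\mathcal W\to[-1,1]$, write $f(\pi):=\E\sum_w\pi(w\mid X)f(X,w)$. Start from the uniform kernel, and make updates
\[
\pi'(w\mid x)\propto\pi(w\mid x)e^{-\eps f(x,w)},
\]
each with a function satisfying $f(\pi)-f(\pi^*)>\eps$. Then there are at most $2\eps^{-2}\log|\mathcal W|$ updates.
\end{lemma}

\begin{proof}
The average Kullback--Leibler divergence $\E D_{\mathrm{KL}}(\pi^*(\cdot\mid X)\,\|\,\pi(\cdot\mid X))$ is nonnegative and starts at most $\log|\mathcal W|$. By Hoeffding's lemma, an update increases it by at most $\eps f(\pi^*)-\eps f(\pi)+\eps^2/2<-\eps^2/2$.
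\end{proof}

\begin{theorem}[Learning from Regular Summaries]\label{thm:learn}
If $N\ge N(\eps)$ is an integer, then
\[
\SC_{\cA}(12\eps;B)\le(N/\eps)^C+C\eps^{-6}\log^2(N/\eps)\log(2B),
\]
where $C$ depends only on the VC dimension of $\cA$. The learned forecaster has at most $N$ values.
\end{theorem}

\begin{proof}
Add the constant group to $\cG$. We use three independent samples. Each of the three steps that uses one fails with probability at most $1/9$.

\paragraph{Discretizing the Outcomes.}
Use the first sample to build an $(\eps/N)$-net $\cA_0$ for the marginal law of $Y$. Let $\cY_0$ contain one fixed point from each atom generated by $\cA_0$. By Fact~\ref{fact:vc}, the sample size, $|\cA_0|$, and $|\cY_0|$ are all at most $(N/\eps)^C$. Replacing an outcome by its representative in $\cY_0$ preserves membership in each event of $\cA_0$.

\paragraph{Fitting the Second Sample.}
Let $\widehat\E$ denote the average over the second sample. Let $\sigma^*$ be its empirical conditional law of the representative outcome given the context. An \emph{audit} is a tuple $\alpha=(g,(s_z,A_z)_{z\in[N]})$ with $g\in\cG$, $s_z\in\{\pm1\}$, and $A_z\in\cA_0$. A \emph{table} $q$ assigns a multiple $q_z(A)\in[0,1]$ of $\eps$ to each $z\in[N]$ and $A\in\cA_0$. For kernels $\pi$ from $\cX$ to $[N]$ and $\sigma$ from $\cX$ to $\cY_0$, put
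\[
b_\alpha(q,\pi,\sigma):=\widehat\E\Bigl[g(X)\sum_z\pi(z\mid X)\,s_z\bigl(q_z(A_z)-\sigma(A_z\mid X)\bigr)\Bigr].
\]
Start from the uniform kernel $\sigma$, and repeat the following steps.
\begin{enumerate}[label=(\arabic*)]
\item Apply the definition of $N(\eps)$ to the empirical contexts, with outcomes drawn from $\sigma$. Let $\pi^*$ be the kernel of the resulting summary. Form $q$ by rounding down the probabilities of events given the summary. Then $b_\alpha(q,\pi^*,\sigma)\le2\eps$ for all $\alpha$.
\item Start from the uniform kernel $\pi$. While some audit has $b_\alpha(q,\pi,\sigma)>3\eps$, update $\pi$ with
\[
f(x,z)=g(x)s_z\bigl(q_z(A_z)-\sigma(A_z\mid x)\bigr).
\]
By Lemma~\ref{lem:boost}, this ends after at most $T_1:=2\eps^{-2}\log N$ updates.
\item If all audits have $b_\alpha(q,\pi,\sigma^*)\le4\eps$, stop. Otherwise, take a violating audit and update $\sigma$ with
\[
f(x,y)=g(x)\sum_z\pi(z\mid x)s_z\1_{A_z}(y).
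\]
\end{enumerate}
In step (3), we have $f(\sigma)-f(\sigma^*)=b_\alpha(q,\pi,\sigma^*)-b_\alpha(q,\pi,\sigma)>\eps$. So the procedure stops after at most $T_2:=2\eps^{-2}\log|\cY_0|$ updates of $\sigma$.

\paragraph{Generalization.}
The final pair $(q,\pi)$ is determined, on all of $\cX$, by the list of tables and audits used. In particular, $\pi^*$ and $\sigma^*$ do not enter the update formulas. The list has at most $(T_1+2)(T_2+1)$ entries. The logarithm of the number of possible entries is at most $(N/\eps)^C+\log(2B)$, and these possibilities do not depend on the second sample. The learner takes the first list, in a fixed order, whose pair has $b_\alpha(q,\pi,\sigma^*)\le4\eps$ for all $\alpha$. We have just shown that one exists.

For a fixed list and audit, $b_\alpha(q,\pi,\sigma^*)$ is an average of i.i.d.\ variables in $[-1,1]$. With the stated sample size, Hoeffding's inequality and a union bound put all these averages within $\eps$ of their means. Let $Z\sim\pi(\cdot\mid X)$. Then every $g\in\cG$ satisfies
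\[
\sum_z\max_{A\in\cA_0}\bigl|\E\bigl[g(X)\1\{Z=z\}\bigl(q_z(A)-\1_A(Y)\bigr)\bigr]\bigr|\le5\eps.
\]
Let $w_z:=\Prob[Z=z]$, and let $\nu_z$ be the law of $Y$ given $Z=z$. The case $g\equiv1$ shows that replacing $q_z$ by $\nu_z$ adds at most $5\eps$. Thus
\[
\E\max_{A\in\cA_0}\bigl|\Cov(g(X),\1_A(Y)\mid Z)\bigr|\le10\eps.
\]
Replacing $A\in\cA$ by its approximation $A'\in\cA_0$ changes $w_z\Cov(g(X),\1_A(Y)\mid Z=z)$ by at most $\Prob[Y\in A\triangle A']\le\eps/N$. So the last display holds over all of $\cA$ with the bound $11\eps$.

\paragraph{Estimating the Forecasts.}
Draw $Z$ for each point of a third sample of size $\lceil CN^2/\eps^2\rceil$. Let $\widehat\nu_z$ be the empirical outcome law in cell $z$, or any fixed law if the cell is empty. The sets $\{z\}\times A$ with $A\in\cA\cup\{\cY\}$ have VC dimension bounded independently of $N$. Hence their empirical probabilities are all accurate to $\eps/(2N)$. This gives $w_z\|\widehat\nu_z-\nu_z\|_{\cA}\le\eps/N$ for each $z$. The forecaster $\widehat\nu_Z$ therefore has error at most $12\eps$.
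\end{proof}

\subsection{Summaries for VC Families}

\begin{proposition}[Regularity Number of a VC Family]\label{prop:vc}
We have $\log N(\eps)\le C\eps^{-2}$, where $C$ depends only on the VC dimension of $\cA$.
\end{proposition}

\begin{proof}
Fix a finitely supported $\mathsf D$, and put $L:=\lceil2/\eps^2\rceil$. We build histories $Z_0,\ldots,Z_L$. The history $Z_0$ is empty, and $Z_{t+1}$ appends one message to $Z_t$.

\paragraph{The Messages.}
Given $Z_t=z$, let $\nu$ be the conditional law of $Y$. For each $j\ge1$, fix a $4^{-j}$-net for $\nu$ of size at most $4^{Cj}$. For $A\in\cA$, let $A^j$ be its approximation in this net, and put $A^0:=\varnothing$. Let $\mathcal Q_j$ be the partition generated by the first $j$ nets. By Fact~\ref{fact:vc}, we have $|\mathcal Q_j|\le2^{dj}$, where $d$ depends only on the VC dimension.

Draw a fresh outcome $Y'\sim\mu_X$ and an independent integer $J\ge1$ with $\Prob[J=j]=2^{-j}$. The message consists of $J$ and the atom of $\mathcal Q_J$ containing $Y'$. Every history is independent of $Y$ given $X$.

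For each event $A$, the new history determines
\[
h_A:=2^J\bigl(\1_{A^J}(Y')-\1_{A^{J-1}}(Y')\bigr).
\]
For large $j$, the event $A^j$ agrees with $A$ on the finite support of $\nu$, and this support almost surely contains that of $\mu_X$. Also, $Y'$ has law $\nu$ given $Z_t=z$. Therefore
\begin{equation}\label{eq:unbiased}
\E[h_A\mid X,Z_t]=\mu_X(A),
\qquad
\E[h_A^2\mid Z_t]=\sum_{j\ge1}2^j\nu(A^j\triangle A^{j-1})\le\sum_{j\ge1}2^j\cdot5\cdot4^{-j}=5.
\end{equation}

\paragraph{Bounding the Covariances.}
Fix a group $g$, and let $g_t:=\E[g(X)\mid Z_t]$. By \eqref{eq:unbiased},
\[
\Cov(g(X),\1_A(Y)\mid Z_t)=\E[(g(X)-g_t)h_A\mid Z_t]=\E[(g_{t+1}-g_t)h_A\mid Z_t].
\]
For every $A$, the Cauchy--Schwarz inequality bounds the absolute value by $(5\E[(g_{t+1}-g_t)^2\mid Z_t])^{1/2}$. The martingale $(g_t)$ takes values in $[0,1]$, so $\sum_t\E(g_{t+1}-g_t)^2\le1/4$. Jensen's inequality now gives
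\[
\frac1L\sum_{t=0}^{L-1}\E\sup_{A\in\cA}\bigl|\Cov(g(X),\1_A(Y)\mid Z_t)\bigr|\le\sqrt{\frac5{4L}}\le0.8\,\eps.
\]

\paragraph{Counting the Values.}
Choose $t$ uniformly from $\{0,\ldots,L-1\}$. Let $Z:=Z_t$, unless the integers $J$ in this history sum to more than $4L$. In that case let $Z$ be a single extra symbol. These integers are independent with mean and variance $2$, so Chebyshev's inequality bounds the probability of the extra symbol by $1/(2L)$. Each covariance is at most $1/4$ in absolute value. Hence $\irr(Z)\le0.8\eps+1/(8L)\le\eps$.

There are at most $2^s$ sequences of positive integers with sum $s$, and each allows at most $2^{ds}$ histories. Summing over $s\le4L$ shows that $Z$ has $2^{O(dL)}$ values.
\end{proof}

Theorem~\ref{thm:learn} and Proposition~\ref{prop:vc} give the following bound.

\begin{corollary}[Upper Bound for VC Families]\label{cor:vc}
We have $\SC_{\cA}(\eps;B)\le e^{C/\eps^2}+C\eps^{-10}\log(2B)$, where $C$ depends only on the VC dimension of $\cA$.
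\end{corollary}

\subsection{Summaries for Stable Families}

Now let $\cA$ be infinite and stable, and let $\ell$ bound all ranks. Put $K:=\lceil C\eps^{-2}\rceil$ for a large $C$. A \emph{proxy} for a nonempty finite set $S$ is a law $\rho$, uniform on a list of $K$ points of $S$, such that for all $A\in\cA$ and $b\in\{0,1\}$,
\begin{equation}\label{eq:proxy}
|\rho(A)-b|>\eps\quad\Longrightarrow\quad\rk\{y\in S:\1_A(y)=b\}<\rk(S).
\end{equation}
So whenever the proxy misrepresents a point on some event, that point lies in a set of smaller rank.

\begin{lemma}[Partitions with Proxies]\label{lem:proxy}
Every nonempty finite $S\subseteq\cY$ can be partitioned into at most $K^{\rk(S)}$ pieces, each of which has a proxy.
\end{lemma}

\begin{proof}
We use induction on the rank. Let $\mathcal F$ consist of the sets $F$, among events and their complements, with $\rk(S\setminus F)=\rk(S)$. By the definition of rank, $\rk(S\cap F)<\rk(S)$ for $F\in\mathcal F$. Condition~\eqref{eq:proxy} says exactly that $\rho(F)\le\eps$ for all $F\in\mathcal F$.

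Suppose some law on $S$ gives mass at most $\eps/2$ to every $F\in\mathcal F$. By Fact~\ref{fact:vc}, some sample of size $K$ from it is a proxy for $S$. This case always holds at rank $0$, where each $S\cap F$ is empty.

Otherwise, apply the minimax theorem to the finitely many traces on $S$. It gives a law on $\mathcal F$ under which each $y\in S$ is covered with probability more than $\eps/2$. By Fact~\ref{fact:vc} for the dual family, some $K$ members of $\mathcal F$ cover $S$. They split $S$ into at most $K$ disjoint sets of smaller rank, to which the induction hypothesis applies.
\end{proof}

The next lemma tracks a growing measure with few bits. Its inputs may depend on its earlier messages.

\begin{lemma}[Tracking a Growing Measure]\label{lem:track}
Let $n\ge1$ and $m\ge2$ be integers. A sender sees measures $U_0\le U_1\le\cdots\le U_{T-1}$ in turn, each of total mass at most $\ell+1$. At time $t$, the receiver knows a list of at most $m$ points that supports $U_t$, and this list only grows. Put $\Lambda:=1+\log_2((\ell+1)n)$. There is a deterministic protocol in which the receiver obtains, at each time $t$, a measure $\widehat U_t$ with
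\[
\|\widehat U_t-U_t\|_{\cA}\le C\Lambda\log m\cdot\frac{\disc(n)}n.
\]
The logarithm of the number of possible transcripts is at most $C\Lambda(T+n\log m)$.
\end{lemma}

\begin{proof}
Let $h:=\lceil\log_2m\rceil$. Round each point mass of $U_t$ down to a multiple of $2^{-h}/n$. This loses mass at most $1/n$. The rounded measures still increase, so they are prefixes of one stream of at most $(\ell+1)n2^h$ particles of weight $2^{-h}/n$.

Whenever a dyadic block of $2^i$ stream positions with $i\ge h$ is complete, halve it $h$ times. To halve a list, color it with least discrepancy, keep a color class containing at most half the particles, and double the weights. After $a$ halvings, the block has at most $(\ell+1)n2^{h-a}$ particles of weight $2^{a-h}/n$. The next halving thus changes the mass of any event by at most
\[
\frac{2^{a-h}}n\disc\bigl((\ell+1)n2^{h-a}\bigr)\le(\ell+1)\frac{\disc(n)}n.
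\]
At each time, send the number of complete blocks of size $2^h$ and the reduced lists of all newly completed blocks.

A prefix is a disjoint union of at most $\Lambda$ complete blocks and a remainder of mass less than $1/n$. The receiver adds the reduced lists of these blocks. The total error is at most $2/n+\Lambda h(\ell+1)\disc(n)/n$, which has the stated form because $\disc(n)\ge1$.

Pad the reduced list of a block of size $2^i$ with blanks to length $2^{i-h}$. The lists then have total length at most $\Lambda(\ell+1)n$, over an alphabet of size $m+1$. Each of the $T$ counts takes at most $(\ell+1)n+1$ values. This bounds the number of transcripts.
\end{proof}

\begin{proposition}[Regularity Number of a Stable Family]\label{prop:stable}
Let $\cA$ be infinite and stable. There are $c,C>0$ such that, for every positive integer $n\le\eps^{-3}$,
\[
\frac{\disc(n)}n\le\frac{c\,\eps}{\log^2(1/\eps)}
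\quad\Longrightarrow\quad
\log N(3\eps)\le Cn\log^2(1/\eps).
\]
\end{proposition}

\begin{proof}
Fix a finitely supported $\mathsf D$, and let $\cY_0$ be the support of $Y$. For each nonempty subset of $\cY_0$, fix a partition with proxies as in Lemma~\ref{lem:proxy}. Put $T:=\lceil(\ell+1)/\eps\rceil$.

\paragraph{Moving the Proxies.}
Consider any sequence of events $A_0,\ldots,A_{T-1}$. At time $t$, each $y\in\cY_0$ holds a pair $(S,\rho)$, where $y\in S$ and $\rho=\rho_t^y$ is a proxy for $S$. Initially $S$ is the piece of $\cY_0$ that contains $y$. Say that $A$ \emph{exposes} $y$ at time $t$ if $|\rho_t^y(A)-\1_A(y)|>\eps$.

If $A_t$ does not expose $y$, then $y$ keeps its pair. Otherwise, $y$ moves to its own piece in the partition of $\{y'\in S:\1_{A_t}(y')=\1_{A_t}(y)\}$. By \eqref{eq:proxy}, each move lowers the rank. So each point is exposed by $A_t$ at no more than $\ell$ times $t$.

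Any pair held by time $t$ is specified by an initial piece and at most $\ell$ moves. A move is specified by a time, a side of the event, and a piece. The proxies used by time $t$ are therefore supported on a list of at most
\[
m:=K^{\ell+1}(2TK^\ell+1)^\ell\le\eps^{-C}
\]
points, and this list is determined by $A_0,\ldots,A_{t-1}$.

For a context $x$, define its average proxy $\nu_t^x:=\sum_y\mu_x(y)\rho_t^y$. For every event $A$,
\begin{equation}\label{eq:exposed}
|\nu_t^x(A)-\mu_x(A)|\le\eps+\mu_x\{y:A\text{ exposes }y\text{ at time }t\}.
\end{equation}
Write $\nu_t^x=U_t-V_t$. Here $U_t$ is the $\mu_x$-average of the sum of all proxies that $y$ has held by time $t$, and $V_t$ is the same average for those it has abandoned. Both measures increase with $t$ and have mass at most $\ell+1$.

\paragraph{The Summary.}
A sender who knows $X$ transmits $U_t$ and $V_t$ using Lemma~\ref{lem:track}. Let $Z_t$ be the transcript through time $t$. We then choose $A_t$, as a function of $Z_t$, to attain
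\[
e_t:=\max_{A\in\cA}\Prob[A\text{ exposes }Y\text{ at time }t\mid Z_t].
\]
The maximum exists because $\cY_0$ is finite. With this rule, the receiver always knows the current list of points, and $Z_t$ is a function of $X$.

Both $\Lambda$ and $\log m$ are $O(\log(1/\eps))$. For small $c$, the transcript therefore determines a signed measure $\widehat\nu_t$ with $\|\widehat\nu_t-\nu_t^X\|_{\cA}\le\eps$. The hypothesis and $\disc(n)\ge1$ also give $T=O(n)$. Hence $Z_t$ has at most $\exp(Cn\log^2(1/\eps))$ values.

The outcome is exposed at most $\ell$ times, so $\sum_t\E e_t\le\ell$. Fix $t$ with $\E e_t\le\eps$. For any group $g$ and event $A$, inequality~\eqref{eq:exposed} gives
\begin{align*}
\bigl|\Cov(g(X),\1_A(Y)\mid Z_t)\bigr|
&=\bigl|\Cov(g(X),\mu_X(A)-\widehat\nu_t(A)\mid Z_t)\bigr|\\
&\le\E\bigl[|\mu_X(A)-\widehat\nu_t(A)|\bigm|Z_t\bigr]\le2\eps+e_t.
\end{align*}
Thus $\irr(Z_t)\le3\eps$.
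\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\kappa>4$, the group families of Section~\ref{sec:lower} fit the budget for small $\eps$.

\paragraph{Case (i).}
Round the vector $(\mu_X(A))_{A\in\cA}$ down to multiples of $\eps$. This summary shows that $N(\eps)\le(1+1/\eps)^{|\cA|}$, and Theorem~\ref{thm:learn} applies.

\paragraph{Case (ii).}
By Facts~\ref{fact:stable} and~\ref{fact:disc}(i), the family is stable and $\beta<1/2$. For the upper bound, fix $\beta'\in(\beta,1/2)$ and take $n=\lceil\eps^{-1/(1-\beta')}\rceil$. The hypothesis of Proposition~\ref{prop:stable} holds for small $\eps$. Together with Theorem~\ref{thm:learn}, this gives $\log\SC_{\cA}^{(\kappa)}(\eps)\le\eps^{-1/(1-\beta')-o(1)}$. Now let $\beta'\downarrow\beta$.

For the lower bound, note that an $r$-dimensional space of functions contains at most $2^r$ indicators. An infinite family therefore has nonsingular incidence matrices of every order, each with $\lambda\ge1$. Theorem~\ref{thm:det} gives
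\[
\log\SC_{\cA}^{(\kappa)}(\eps)\ge\frac{c}{\eps\log^{3/2}(1/\eps)}
\]
for all small $\eps$. This settles the case $\beta=0$.

If $\beta>0$, fix $\beta'\in(0,\beta)$ and let $n\to\infty$ along a sequence with $\disc(n)=n^{\beta+o(1)}$. Fact~\ref{fact:disc}(ii) gives matrices of order $r\le n$ with $\lambda\ge n^{\beta-o(1)}$. Here $r\ge\lambda^2\to\infty$. For large $n$, Theorem~\ref{thm:det} applies to every $\eps\le r^{\beta'-1}$. Taking $\eps=r^{\beta'-1}$ shows that the upper limit is at least $1/(1-\beta')$. Now let $\beta'\uparrow\beta$.

If $\disc(n)=n^{\beta+o(1)}$ along all integers, then Fact~\ref{fact:disc}(iii) forces $r\ge n^{1-o(1)}$. For each small $\eps$, we may then take $n=\lfloor\eps^{-1/(1-\beta')}\rfloor$, since $\eps\le n^{\beta'-1}\le r^{\beta'-1}$. This gives the same bound for the lower limit.

\paragraph{Case (iii).}
Combine Fact~\ref{fact:stable} with Corollaries~\ref{cor:unstable} and~\ref{cor:vc}.

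\paragraph{Case (iv).}
With one context and the constant group, the error is $\E\|P-\mu\|_{\cA}$, where $\mu$ is the outcome law. Between laws on a shattered set of $m$ points, $\|\cdot\|_{\cA}$ is total variation distance. Draw one forecast and project it onto these laws. For a successful learner, this estimates $\mu$ within $20\eps$ with probability at least $3/5$. When $\eps$ is below a universal constant, such estimation needs $\Omega(m)$ samples by Fano's inequality, applied to $e^{\Omega(m)}$ separated laws with point masses in $[1/(2m),3/(2m)]$. Since $m$ is arbitrary, no sample size suffices.
\end{proof}

\section{Canonical Instantiations}\label{sec:examples}

\subsection{All Multilevel Properties at Once}

Say that a residual is \emph{$V$-controlled} by $\cA$, where $V>0$, if
\[
|R_j(p,\mu)-R_j(p,\nu)|\le V\|\mu-\nu\|_{\cA}
\]
for all $j$, all $p$, and all laws $\mu,\nu$ on $\cY$. This asks for no continuity in the prediction, and it does not limit how later levels depend on earlier ones.

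\begin{proposition}[From Forecasts to Properties]\label{prop:plugin}
Let $\cM$ be closed under mixtures, with $\mu_X\in\cM$ almost surely. Let a forecaster with finitely many values have error at most $\eps$ on a family $\cG$ containing the constant group. Let $\Gamma$ be any $k$-level property on $\cM$ whose residual is $V$-controlled by $\cA$. Replace each forecast $\nu$ by a prediction $p(\nu)$ that minimizes $\|R(p,\nu)\|_\infty$ to within $V\eps$. Then, on every group in $\cG$, each level contributes at most $3V\eps$ to the $\Gamma$-ECE.
\end{proposition}

\begin{proof}
For a forecast $\nu$ and a group $g$, let $w_\nu^g:=\E[g(X)\1\{P=\nu\}]$. Let $\nu^g$ be the law of $Y$ under the weight $g(X)\1\{P=\nu\}$, ignoring cells of weight zero. For the constant group, $\nu^1$ is a mixture of conditional laws. It therefore lies in $\cM$, and $R(\Gamma(\nu^1),\nu^1)=0$. It follows that $\|R(p(\nu),\nu)\|_\infty\le V\|\nu-\nu^1\|_{\cA}+V\eps$. Since $w_\nu^g\le w_\nu^1$,
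\[
\sum_\nu w_\nu^g\bigl|R_j(p(\nu),\nu^g)\bigr|
\le V\sum_\nu w_\nu^g\|\nu^g-\nu\|_{\cA}+V\sum_\nu w_\nu^1\|\nu-\nu^1\|_{\cA}+V\eps\le3V\eps.
\]
Merging forecasts that yield the same prediction can only lower the error.
\end{proof}

When this step is part of a learner, the map $\nu\mapsto p(\nu)$ can be taken universally measurable, by the Jankov--von Neumann selection theorem.

\begin{corollary}[Multilevel Properties: Upper Bound]\label{cor:multilevel}
Let $\cY\subseteq\R$, and let $\cM$ be closed under mixtures. Suppose each $R_j(p,\cdot)$ has total variation at most $V$. Then, for $\eps\le kV$ and a universal constant $C$,
\[
\SC_{\Gamma,\cM}(\eps;B)\le\exp\bigl(C(kV/\eps)^2\bigr)+C(kV/\eps)^{10}\log(2B).
\]
\end{corollary}

\begin{proof}
Let $\cA$ consist of the half-lines $(-\infty,q]$ with rational $q$. It has VC dimension at most $1$, and $\|\cdot\|_{\cA}$ is Kolmogorov distance, which controls all open and closed half-lines. A function of variation at most $V$ is a difference of two monotone functions whose total increases sum to at most $V$. Integrating over their level sets shows that the residual is $V$-controlled. Apply Corollary~\ref{cor:vc} at accuracy $\eps/(3kV)$, and then Proposition~\ref{prop:plugin}.
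\end{proof}

The number of levels enters only because $\Gamma$-ECE adds the errors of the $k$ levels. All three examples of~\cite{lbpk} have residuals of uniformly bounded variation. In particular, a quantile and its conditional value at risk can be multicalibrated on $[0,1]$ without uniform upper or lower bounds on the density.

\subsection{Two Quantiles; Median, Median Absolute Deviation}

Let $\cM_+$ be the class of laws on $[0,1]$ with an almost everywhere positive density. It is closed under mixtures, and both properties of Section~\ref{sec:lower} are sequentially identifiable on it.

\begin{corollary}[Two Levels: Matching Bounds]
Let $\Gamma$ be a quantile pair, or the median and median absolute deviation. For every fixed $\kappa>4$,
\[
\SC^{(\kappa)}_{\Gamma,\cM_+}(\eps)=\exp\bigl(\Theta(\eps^{-2})\bigr).
\]
For every fixed $\kappa>0$, the sample complexity is superpolynomial in $1/\eps$.
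\end{corollary}

\begin{proof}
The residuals have variation at most $2$, so Corollary~\ref{cor:multilevel} gives the upper bound. Theorem~\ref{thm:two} with $H=\infty$ gives the lower bound. For $\kappa\le4$, apply that theorem at the larger accuracy $\eps^{\kappa/5}$, whose group family fits the budget.
\end{proof}

This is the distribution-free cost of a prediction interval whose two tail probabilities are both correct given the interval and the group. With a fixed density bound, the upper bound of~\cite{lbpk} gives $O(\eps^{-4})$ for the same task.

\subsection{Halfspaces, Labels, Lines}

Halfspaces, balls, and boxes with rational parameters in $\R^d$ have finite VC dimension and arbitrarily long chains. By Theorem~\ref{thm:main}(iii), each has sample complexity $\exp(\Theta(\eps^{-2}))$ for every fixed $d\ge1$.

Singletons in a countably infinite label set describe multiclass forecasting in the $\ell_\infty$ norm with no bound on the number of labels. This family is stable and has $\disc(n)=1$. Its sample complexity is $\exp(\eps^{-1+o(1)})$.

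Exponents strictly between $1$ and $2$ also occur. Let $\cY$ be a disjoint union of projective planes, one of each prime order $q$, and let $\cA$ consist of their lines. Two points lie on at most one line, so $\cA$ is stable and has VC dimension at most $2$. Fact~\ref{fact:disc}(i) gives $\disc(n)=O(n^{1/4})$. The incidence matrix of one plane has order $q^2+q+1$ and least singular value $\sqrt q$, so Fact~\ref{fact:disc}(iii) and Bertrand's postulate give $\disc(n)=\Omega(n^{1/4})$. The sample complexity is therefore $\exp(\eps^{-4/3+o(1)})$.

\subsection*{Statement of AI Use}

This paper, including its proofs, was produced by an AI system. It has not been independently refereed.

\begin{thebibliography}{99}
\small

\bibitem{almm} N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.

\bibitem{assouad} P.~Assouad. Densit\'e et dimension. \emph{Annales de l'Institut Fourier}, 33(3), 1983.

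\bibitem{bceg} A.~Bagchi, A.~Chaudhary, D.~Eppstein, and M.~T. Goodrich. Deterministic sampling and range counting in geometric data streams. \emph{ACM Transactions on Algorithms}, 3(2), 2007.

\bibitem{mvp} O.~Bastani, V.~Gupta, C.~Jung, G.~Noarov, R.~Ramalingam, and A.~Roth. Practical adversarial multivalid conformal prediction. In \emph{NeurIPS}, 2022.

\bibitem{blm} M.~Bun, R.~Livni, and S.~Moran. An equivalence between private classification and online prediction. In \emph{FOCS}, 2020.

\bibitem{clnr-online} N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.

\bibitem{clnr} N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

\bibitem{ddfg} Y.~Dagan, C.~Daskalakis, M.~Fishelson, and N.~Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. In \emph{STOC}, 2024.

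\bibitem{dawid} A.~P. Dawid. The well-calibrated Bayesian. \emph{Journal of the American Statistical Association}, 77, 1982.

\bibitem{dl} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem{fgms} M.~Fishelson, N.~Golowich, M.~Mohri, and J.~Schneider. High-dimensional calibration from swap regret. In \emph{NeurIPS}, 2025.

\bibitem{fm} M.~Fishelson and M.~Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740, 2026.

\bibitem{fk} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19(2), 1999.

\bibitem{ggkm} B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In \emph{STOC}, 2021.

\bibitem{gneiting} T.~Gneiting and J.~Resin. Regression diagnostics meets forecast evaluation: Conditional calibration, reliability diagrams, and coefficient of determination. \emph{Electronic Journal of Statistics}, 17(2), 2023.

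\bibitem{gjnpr} V.~Gupta, C.~Jung, G.~Noarov, M.~M. Pai, and A.~Roth. Online multivalid learning: Means, moments, and prediction intervals. In \emph{ITCS}, 2022.

\bibitem{hlm} S.~Hanneke, R.~Livni, and S.~Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In \emph{COLT}, 2021.

\bibitem{ht} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.

\bibitem{hkrr} \'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem{moment} C.~Jung, C.~Lee, M.~M. Pai, A.~Roth, and R.~Vohra. Moment multicalibration for uncertainty estimation. In \emph{COLT}, 2021.

\bibitem{batchmvp} C.~Jung, G.~Noarov, R.~Ramalingam, and A.~Roth. Batch multivalid conformal prediction. In \emph{ICLR}, 2023.

\bibitem{lsv} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European Journal of Combinatorics}, 7(2), 1986.

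\bibitem{ls} L.~Lov\'asz and B.~Szegedy. Regularity partitions and the topology of graphons. In \emph{An Irregular Mind}. Springer, 2010.

\bibitem{lbpk} J.~Lu, K.~Balasubramanian, A.~Podkopaev, and S.~P. Kasiviswanathan. Sample complexity of multicalibration for multilevel properties. arXiv:2608.04288, 2026.

\bibitem{ms} M.~Malliaris and S.~Shelah. Regularity lemmas for stable graphs. \emph{Transactions of the American Mathematical Society}, 366(3), 2014.

\bibitem{mat95} J.~Matou\v sek. Tight upper bounds for the discrepancy of half-spaces. \emph{Discrete \& Computational Geometry}, 13, 1995.

\bibitem{mat13} J.~Matou\v sek. The determinant bound for discrepancy is almost tight. \emph{Proceedings of the American Mathematical Society}, 141(2), 2013.

\bibitem{montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19(4), 2008.

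\bibitem{nr-scope} G.~Noarov and A.~Roth. The scope of multicalibration: Characterizing multicalibration via property elicitation. arXiv:2302.08507, 2023.

\bibitem{nr-det} G.~Noarov and A.~Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

\bibitem{peng} B.~Peng. High dimensional online calibration in polynomial time. In \emph{FOCS}, 2025.

\bibitem{pr} B.~Peng and A.~Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. In \emph{STOC}, 2024.

\bibitem{rt} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem{rg} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63(5), 2015.

\bibitem{sy} S.~Srinivasan and A.~Yehudayoff. The discrepancy of greater-than. arXiv:2309.08703, 2023.

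\bibitem{ttv} L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{CCC}, 2009.

\end{thebibliography}

\end{document}
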